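\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Diagonal Kernel Tests for the $L^p$-Stability of Gaussian Processes in System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process with a stable mean is almost surely BIBO stable exactly when its kernel $k$ is diagonally square root integrable. We extend this theorem from the BIBO gain to the $L^p$-gains. For $1\le p<2$, the realizations have finite $L^p$-gain with probability one if $k(t,t)^{p/2}$ is integrable, and with probability zero otherwise. The assumptions are a correlation bound and a reverse H\"older condition on the diagonal, with exponents depending on $p$, and, in continuous time, a local positivity condition. For $p=1$ no assumption remains. In discrete time, the range of $p$ is optimal for non-increasing diagonals and for diagonal kernels. We also sharpen the case $p=1$: at every level of at least $80\%$, we determine all possible quantiles of the BIBO gain of the centered process in terms of the integral of $k(t,t)^{1/2}$.
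\end{abstract}

\noindent\emph{Keywords:} system identification; kernel-based methods; stable Gaussian processes; $L^p$-gain

\section{Introduction}
Kernel-based identification \cite{PD} describes an unknown impulse response through a positive-definite kernel $k$. In the Bayesian reading, $k$ is the covariance of a Gaussian process, and one wants to read the stability of the realizations from the kernel. Chiuso and Pillonetto \cite{CP} showed that the realizations are almost surely BIBO stable when $k$ is diagonally square root integrable (DSRI). Khosravi and Smith \cite{KS} proved that they are almost surely unstable otherwise. More recently, Pillonetto and Bisiacco \cite{PB} characterized the discrete-time kernels that admit some, possibly non-Gaussian, BIBO stable process.

These results rest on the fact that the BIBO gain is the $L^1$-norm of the impulse response. Membership of Gaussian paths in $L^p$ has been understood since Rajput \cite{Ra}. For $p>1$, however, an impulse response in $L^p$ need not have finite $L^p$-gain. The case $p=2$ is the boundedness problem for random Fourier series \cite{Ka,MP}, which has been studied in control in \cite{DSA}. For $1<p<2$ there is no formula for the gain. With independent coefficients, interpolation in the manner of Hirschman \cite{Hi} gives sufficient conditions that miss the necessary one by logarithmic factors.

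In this work we show that the theorem of \cite{KS} is the endpoint $p=1$ of a family of exact tests. We measure the regularity of a kernel by two exponents in $[1,2]$, namely $q$ for the correlation and $r$ for the diagonal. Every kernel has regularity $(1,1)$. If $p=1$, or if the conjugate exponents satisfy $p'>q'r'/2$, then almost sure $L^p$-stability is equivalent to the integrability of $k(t,t)^{p/2}$ (Theorem~\ref{thm:main}). In continuous time and for $p>1$, we also assume that nearby values are positively correlated. In discrete time, the test can fail whenever $1<p\le2$ and $p\ge\min(q,r)$.

Two estimates underlie the proof. The first adapts the Fefferman--Stein argument \cite{Fe} to random systems and removes the logarithm caused by randomness. The second sums the dyadic time scales in $\ell^p$, and needs no independence between them. A deterministic model for the statement is the theorem of Heo, Nazarov and Seeger \cite{HNS} on radial multipliers.

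We then return to $p=1$. Quantiles of general Gaussian norms are known up to universal factors \cite{Mo}. For the BIBO gain we find their exact range at levels of at least $4/5$ (Theorem~\ref{thm:quantile}). The upper end follows from an inequality of Sz\'ekely and Bakirov \cite{SB}, and our contribution is the lower end. All proofs are collected in the appendix.

\section{Notation and Preliminaries}
The time set $\T$ is $\Z_+$ with counting measure or $\R_+$ with Lebesgue measure, and integrals over $\Z_+$ are sums. Signals are defined on $\Z$ or $\R$, and impulse responses vanish at negative times. The conjugate exponent of $p$ is $p'$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the exponents and on the constants in the hypotheses. The letters $Y,Z$ denote standard normal variables, and $\varphi$ is their density. We put $c_0=\E|Z|=\sqrt{2/\pi}$ and define $\delta_\epsilon$ by $\Pb[|Z|\le\delta_\epsilon]=\epsilon$.

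The \emph{$L^p$-gain} of a locally integrable impulse response $g$ is
\[
\|g\|_{(p)}=\sup\{\|g*x\|_p:\ \|x\|_p\le1,\ x\text{ bounded with compact support}\}.
\]
We set it to $\infty$ if $g$ is not locally integrable, and call $g$ \emph{$L^p$-stable} if it is finite. Recall that $\|g\|_{(1)}=\|g\|_1$, that $\|g\|_{(2)}$ is the $H_\infty$-norm, and that $\|g\|_{(2)}\le\|g\|_{(p)}=\|g\|_{(p')}$. It therefore suffices to treat $p\le2$.

As in \cite{KS}, $\GP(m,k)$ is a jointly measurable Gaussian process with mean $m$ and kernel $k$. We put
\[
\sigma_t=k(t,t)^{1/2},\qquad \rho(s,t)=k(s,t)/(\sigma_s\sigma_t),
\]
with $0/0=0$. We use the following facts; see \cite{Bo} for the first three. Let $X=\sup_n|\zeta_n|$, where $\zeta_1,\zeta_2,\dots$ are centered and jointly Gaussian.
\begin{itemize}
\item[(G1)] Either $X=\infty$ almost surely, or $\E X<\infty$.
\item[(G2)] If $\E X<\infty$, then $X$ has the law of $Q(Y)$ for a convex non-decreasing function $Q$. This is a form of Ehrhard's inequality.
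\item[(G3)] A polynomial $U$ of degree at most two in Gaussian variables satisfies $(\E|U|^n)^{1/n}\le(n-1)(\E U^2)^{1/2}$ for $n\ge2$.
\item[(G4)] A positive semidefinite quadratic form $U$ in centered Gaussian variables with $\E U=1$ satisfies $\Pb[U\le x]\ge\Pb[Z^2\le x]$ for $x\ge1.54$ \cite{SB}.
\end{itemize}
Let $g\sim\GP(0,k)$. The integrals $\int g_tw_t\,dt$ with $\int\sigma|w|<\infty$ are jointly Gaussian with $g$ \cite{Ra}. If $\sigma$ is locally integrable, testing on countably many step functions shows that (G1) and (G2) apply to $X=\|g\|_{(p)}$.

\section{Diagonally $p$-Integrable and Regular Kernels}
We first introduce the quantity that will decide stability.
\begin{definition}
The kernel $k$ is \emph{diagonally $p$-integrable} if
\[
\M_p(k):=\Big(\int_\T k(t,t)^{p/2}\,dt\Big)^{1/p}<\infty .
\]
\end{definition}
For $p=1$ this is the DSRI property. For $p>1$ we need further information on each dyadic time scale. Let $I_j=[2^j-1,2^{j+1}-1)\cap\T$ for $j\ge0$, and let $I_{-1}=\emptyset$. Given $q,r\in[1,2]$, put
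\[
v_j=\Big(2^{-j}\int_{I_j}\sigma_t^r\,dt\Big)^{1/r}.
\]
Let $b_j$ be the least number $b\ge1$ such that
\[
\sum_{s,t\in I_j\cap\Z}x_sx_t\,\rho(s+\tau,t+\tau)\le b^2\|x\|_q^2
\]
for all real vectors $x$ and all $\tau\in[0,1)\cap\T$.
\begin{definition}
The kernel $k$ is \emph{$(q,r)$-regular} if there is a constant $C$ such that, for all $j\ge0$,
\[
b_j\le C\qquad\text{and}\qquad v_j\le C\,2^{-j}\int_{I_{j-1}\cup I_j}\sigma_t\,dt .
\]
\end{definition}
The first condition limits the correlation inside each $I_j$, and leaves the correlation between different intervals free. The second is a reverse H\"older inequality, which limits spikes of the diagonal. Both weaken as $q$ and $r$ decrease. Since $|\rho|\le1$, \emph{every kernel is $(1,1)$-regular}.
\begin{definition}
The triple $(p,q,r)$ is \emph{admissible} if it equals $(1,1,1)$, or if $p\in(1,2)$, $q,r\in(1,2]$ and $p'>q'r'/2$.
\end{definition}
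In the second case $p<\min(q,r)$. When $q=2$ or $r=2$, this inequality is equivalent to $p'>q'r'/2$.

For necessity in continuous time, we exclude arbitrarily fast oscillation by assuming that, for some $h\in(0,1]$,
\begin{equation}\label{eq:local}
k(s,t)\ge\tfrac12\sigma_s\sigma_t\qquad\text{whenever }|s-t|\le h .
\end{equation}

\section{Well-known Regular Kernels}
Regularity can often be checked by inspection.
\begin{theorem}\label{thm:regular}
Suppose that $k(t,t)$ is non-increasing and that
\begin{equation}\label{eq:decay}
|\rho(s,t)|\le C(1+|s-t|)^{-\gamma}
\end{equation}
for some $\gamma\in(0,1]$. Then $k$ is $(q,2)$-regular whenever $q'>2/\gamma$.
\end{theorem}
The main examples are the amplitude modulated locally stationary (AMLS) kernels \cite{Ch}, which have the form
\begin{equation}\label{eq:amls}
k(s,t)=\sigma_s\sigma_t\,\rho(s-t),\qquad\rho(0)=1 .
\end{equation}
We do not require the amplitude $\sigma$ to be integrable. If it is non-increasing, Theorem~\ref{thm:regular} applies with $\gamma=1$ to the exponential correlation of the diagonal/correlated kernel, and to the squared exponential and Mat\'ern correlations. For $\gamma<1$ it applies to the long-memory correlation $\rho(t)=(1+t^2)^{-\gamma/2}$. Condition \eqref{eq:local} holds for \eqref{eq:amls} whenever $\rho$ is continuous.

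\section{$L^p$-Stable Gaussian Processes}
We begin with an estimate on one time scale in discrete time.
\begin{lemma}\label{lem:block}
Let $q\in[1,2]$, and let $\Lambda$ be a set of $n\ge1$ points in an interval of $N$ consecutive integers. Let $G$ be a centered Gaussian sequence supported on $\Lambda$, with $\Var(\sum_tx_tG_t)\le b^2\|x\|_q^2$ for all $x$. Then:\\
\emph{i)} $\E\|G\|_{(q)}^2\lesssim b^2N^{2/q}(1+\log N)$.\\
\emph{ii)} If $1\le u<q$ and $0<\eta\le1/q'$, then $\E\|G\|_{(u)}^2\lesssim b^2N^{2/u}(n/N)^{1-\eta}$.
\end{lemma}
The scales are combined by a deterministic inequality.
\begin{lemma}\label{lem:sum}
Let $1<p<u\le2$. Every impulse response $g$ on $\Z_+$ satisfies
\[
\|g\|_{(p)}^p\lesssim\sum_{j\ge0}2^{j(1-p/u)}\|g\one_{I_j}\|_{(u)}^p .
\]
\end{lemma}
Together they give a sufficient condition that applies to every kernel, in discrete and continuous time.
\begin{lemma}\label{lem:suff}
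Let $(p,q,r)$ be admissible and $g\sim\GP(0,k)$. Then
\[
\E\|g\|_{(p)}\lesssim\Big(\sum_{j\ge0}2^j(b_jv_j)^p\Big)^{1/p}.
\]
\end{lemma}
We can now state the main result.
\begin{theorem}\label{thm:main}
Let $(p,q,r)$ be admissible, let $k$ be $(q,r)$-regular, and let $m$ be $L^p$-stable. If $\T=\R_+$ and $p>1$, assume also \eqref{eq:local}. Then $g\sim\GP(m,k)$ satisfies
\[
\Pb\big[\|g\|_{(p)}<\infty\big]=
\begin{cases}1,&\text{if }\M_p(k)<\infty,\\ 0,&\text{if }\M_p(k)=\infty.\end{cases}
\]
Moreover, $\M_p(k)\lesssim\E\|g-m\|_{(p)}\lesssim\M_p(k)$. The same statements hold with $\|\cdot\|_{(p')}$ in place of $\|\cdot\|_{(p)}$.
\end{theorem}
For $(p,q,r)=(1,1,1)$ the kernel is arbitrary, and this is the main theorem of \cite{KS}. Choosing $p'>q'>2/\gamma$ and $r=2$, and using Theorem~\ref{thm:regular}, we obtain the following.
\begin{corollary}\label{cor}
Let $k$ satisfy the assumptions of Theorem~\ref{thm:regular}, and also \eqref{eq:local} if $\T=\R_+$. Let $1\le p<2/(2-\gamma)$, and let $m$ be $L^p$-stable. Then $\GP(m,k)$ is almost surely $L^p$-stable if and only if $k$ is diagonally $p$-integrable.
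\end{corollary}
For example, take \eqref{eq:amls} with exponential correlation and
\[
\sigma_t=(1+t)^{-1/p}\big(\log(e+t)\big)^{-a},\qquad 1<p<2,\quad a\ge0 .
\]
The centered process is almost surely not BIBO stable. It is almost surely $L^p$-stable exactly when $a>1/p$.

The theorem has a simple meaning in discrete time. The expected $L^p$-norm of the response of $g-m$ to a unit pulse is comparable to $\M_p(k)$. The worst input, even when chosen with knowledge of the realization, therefore exceeds the pulse only by a constant factor on average. This is due to cancellation. The confidence bound $\delta_\epsilon\sigma$ is non-negative, so it is $L^p$-stable only if $k$ is DSRI.

\section{Sharpness of the Regularity Assumptions}
In this section $\T=\Z_+$. Neither regularity exponent can be lowered to $p$.
\begin{theorem}\label{thm:sharp}
Let $1<p\le2$. Each of the following classes contains a diagonally $p$-integrable kernel $k$ for which $\GP(0,k)$ is almost surely not $L^p$-stable:\\
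\emph{i)} the $(p,2)$-regular kernels with non-increasing diagonal;\\
\emph{ii)} the $(2,p)$-regular diagonal kernels.
\end{theorem}
Thus, when $q=2$ or $r=2$, the range $1<p<\min(q,r)$ in Theorem~\ref{thm:main} cannot be enlarged. In particular, the test fails at $p=2$.

For AMLS kernels, the threshold can be located for each individual correlation. Put
\[
B_p(N)=\sup_{\|x\|_p\le1}\Big(\sum_{s,t=0}^{N-1}x_sx_t\rho(s-t)\Big)^{1/2},
\qquad
\beta_p=\limsup_{N\to\infty}\frac{\log B_p(N)}{\log N}.
\]
Boundedness of $B_p$ is a Fourier restriction estimate for the spectral measure of $\rho$.
\begin{theorem}\label{thm:amls}
Let $k$ be given by \eqref{eq:amls}, let $g\sim\GP(0,k)$, and let $p\in[1,2]$.\\
\emph{i)} If $B_q$ is bounded for some $q\in(p,2]$ and $\sigma$ is non-increasing, then $g$ is almost surely $L^p$-stable if and only if $\|\sigma\|_p<\infty$.\\
\emph{ii)} If $B_p$ is unbounded, there is a non-increasing $\sigma$ with $\|\sigma\|_p<\infty$ for which $g$ is almost surely not $L^p$-stable.\\
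\emph{iii)} Let $\sigma_t=(1+t)^{-\kappa}$. Then $g$ is $L^p$-stable with probability one if $\kappa>1/p+\beta_p$, and with probability zero if $\kappa<1/p+\beta_p$.
\end{theorem}

\section{The BIBO Gain of Stable Gaussian Processes}
For $p=1$, the comparison between the gain and $\M_1(k)$ can be made exact. Here $\T$ is either time set, and no regularity is assumed.
\begin{theorem}\label{thm:quantile}
Let $g\sim\GP(m,k)$ with $0<\M_1(k)<\infty$, and let $4/5\le\epsilon<1$. The least $\Gamma_\epsilon$ with $\Pb[\|g-m\|_1\le\Gamma_\epsilon]\ge\epsilon$ satisfies
\[
\sqrt{2/\pi}\;\M_1(k)<\Gamma_\epsilon\le\delta_\epsilon\,\M_1(k).
\]
Every number in $(\sqrt{2/\pi},\delta_\epsilon]$ equals $\Gamma_\epsilon/\M_1(k)$ for some kernel.
\end{theorem}
The number $\delta_\epsilon\M_1(k)$ is half the area of the pointwise confidence region of \cite{KS}. That region need not contain the whole realization with probability $\epsilon$. For $\epsilon\ge4/5$, half its area nevertheless bounds the BIBO gain of $g-m$ with at least that probability.

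\section{Conclusion}
For regular kernels and admissible exponents, with \eqref{eq:local} in continuous time, the diagonal of the kernel decides almost sure $L^p$-stability. The DSRI test is the case $p=1$. In discrete time the range of exponents is optimal when $q=2$ or $r=2$. When both are smaller than $2$, we do not know whether $p'>q'r'/2$ can be relaxed to $p<\min(q,r)$. We have also not determined the range of the BIBO quantiles at levels below $4/5$.

\appendix
\section{Appendix}
We use the following lower bound repeatedly. Let $g\sim\GP(0,k)$ with $\sigma$ locally integrable, and let $x$ be bounded with compact support and $\|x\|_p=1$. By Jensen's inequality,
\begin{equation}\label{eq:lower}
\E\|g\|_{(p)}\ge\big\|\,\E|g*x|\,\big\|_p=c_0\big\|(\Var(g*x))^{1/2}\big\|_p .
\end{equation}
By (G1), an infinite expected gain implies almost sure instability.

\subsection{Proof of Theorem~\ref{thm:regular}}
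The sequence $(1+|t|)^{-\gamma}$ belongs to $\ell^{q'/2}(\Z)$, so Young's inequality bounds $b_j$ uniformly. For $j\ge1$, monotonicity gives $v_j\le2^{1-j}\int_{I_{j-1}}\sigma$. Finally, $v_0$ is finite, and it vanishes if $\int_{I_0}\sigma=0$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Translate the interval to $\{0,\dots,N-1\}$ and put $L=1+\log N$. For $u\in[1,2]$, let $\|G\|_{u\to2}$ be the norm of $x\mapsto G*x$ from $\ell^u$ to $\ell^2$. Cut an input into pieces of length $N$. The response to each piece has at most $2N$ non-zero entries, and at most two responses overlap at any time. As in \cite{Fe}, H\"older's inequality gives
\begin{equation}\label{eq:localize}
\|G\|_{(u)}\lesssim N^{1/u-1/2}\|G\|_{u\to2}.
\end{equation}
For a fixed $x$, the hypothesis and $q\le2$ give
\begin{equation}\label{eq:mean}
\E\|G*x\|_2^2\le b^2\sum_t\Big(\sum_{s\in\Lambda}|x_{t-s}|^q\Big)^{2/q}\le b^2n\|x\|_q^2 .
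\end{equation}

\emph{Part i).} We use the grid argument of Salem and Zygmund; see \cite{Ka}. Let $\hat G$ be the Fourier transform of $G$, and let $V(\omega)=\E|\hat G(\omega)|^2$. Take a grid of $O(N^2)$ frequencies with spacing at most $N^{-2}$. Let $H_0$ be the maximum of $|\hat G|^2/V$ on the grid. By (G3) with a moment of order $L+1$, we have $\E H_0\lesssim L$.

If $\omega_0$ is the grid point nearest to $\omega$, then $|\hat G(\omega)-\hat G(\omega_0)|\le\|G\|_1/N$. The last variable has second moment at most $b^2$, so $V(\omega_0)^{1/2}\le V(\omega)^{1/2}+b$. Hence, for all $\omega$,
\[
|\hat G(\omega)|^2\le H\,(V(\omega)+b^2),\qquad H:=4H_0+2\|G\|_1^2/(bN)^2,
\]
and $\E H\lesssim L$. By Parseval's identity, \eqref{eq:mean} and $\|x\|_2\le\|x\|_q$,
\begin{equation}\label{eq:flat}
\|G*x\|_2^2\le2Hb^2n\|x\|_q^2\qquad\text{for all $x$ simultaneously.}
\end{equation}
With \eqref{eq:localize}, this proves i).

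\emph{Part ii).} We treat the largest entries of the input through the autocorrelation of $G$, as is done for sparse inputs in compressed sensing \cite{HBRN}. Let $A(\tau)=\sum_tG_tG_{t+\tau}$, so that $\|G*x\|_2^2=\sum_{s,t}x_sx_tA(s-t)$.

Let $K$ be the covariance matrix of $G$. The Cauchy--Schwarz inequality gives $|\sum_tK_{st}x_t|\le b^2\|x\|_q$. Each row of $K$ thus has $\ell^{q'}$-norm at most $b^2$. Since $K$ is supported on $\Lambda\times\Lambda$,
\[
\sum_{s,t}K_{st}^2\le n\cdot b^4n^{1-2/q'}=b^4n^{2/q}.
\]
By Wick's formula,
\[
\Var A(\tau)=\sum_{s,t}(K_{st}K_{s+\tau,t+\tau}+K_{s,t+\tau}K_{s+\tau,t})\le2b^4n^{2/q}.
\]
Only $|\tau|<N$ matters, so (G3) shows that $\Delta=\max_\tau|A(\tau)-\E A(\tau)|$ satisfies $\E\Delta\lesssim b^2n^{1/q}L$.

Let $D$ be the least positive integer with $D^{2(1/u-1/q)}\ge L$. Given $\|x\|_u=1$, write $x=y+z$, where $y$ keeps the $D$ entries of largest modulus. Then $\|y\|_1\le D$ and $\|y\|_q\le1$, so \eqref{eq:mean} gives
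\[
\|G*y\|_2^2\le b^2n+D^2\Delta .
\]
Also $\|z\|_\infty\le D^{-1/u}$, which implies $\|z\|_q^2\le1/L$. By \eqref{eq:flat}, $\|G*z\|_2^2\le2Hb^2n/L$. Both bounds are uniform in $x$. Since $D^2L\lesssim N^\eta$ and $1/q+\eta\le1$,
\[
\E\|G\|_{u\to2}^2\lesssim b^2\big(n+n^{1/q}N^\eta\big)\lesssim b^2n(N/n)^\eta .
\]
Now apply \eqref{eq:localize}. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}
Put $g^j=g\one_{I_j}$, $d_j=2^{-j/u}\|g^j\|_{(u)}$ and $a_j=2^{j/p}d_j$. We must show that $\|g*x\|_p\lesssim\|a\|_p\|x\|_p$ for finitely supported $x$. By Fatou's lemma, we may assume $g^j=0$ for $j>j_0$.

Below, $S$ ranges over the dyadic intervals of $\Z$ of length $2^{j(S)}\le2^{j_0}$. The uncentered Hardy--Littlewood maximal operator is denoted by $\mathsf M$. Define
\[
T_ux=\sum_Sd_{j(S)}\|x\one_S\|_u\one_S,\qquad
T_\infty x=\sum_Sd_{j(S)}\|x\one_S\|_\infty\one_S .
\]

\emph{Step 1: reduction to $T_u$.} If $j(S)=j$, then $g^j*(x\one_S)$ is supported in an interval $S^*\supset S$ of length $3\cdot2^j$. For $w\in\ell^{p'}$, let $w^*=(\mathsf M|w|^{u'})^{1/u'}$. Then
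\[
|\langle g^j*(x\one_S),w\rangle|\le2^{j/u}d_j\|x\one_S\|_u\|w\one_{S^*}\|_{u'}
\le3d_j\|x\one_S\|_u\sum_{t\in S}w^*_t .
\]
Since $u'<p'$, we have $\|w^*\|_{p'}\lesssim\|w\|_{p'}$. Summing over $S$ gives $\|g*x\|_p\lesssim\|T_ux\|_p$.

\emph{Step 2: reduction to $T_\infty$.} For $i\ge0$ and $l\in\Z$, list the set $\{|x|>2^l\}$ from left to right. Let $E_{i,l}$ consist of the elements whose position in the list is a multiple of $2^i$. Put $x^{(i)}=\sup_l2^{l+1}\one_{E_{i,l}}$. Then
\[
\|x^{(i)}\|_p^p\le2^{-i}\sum_l2^{(l+1)p}\,\#\{|x|>2^l\}\lesssim2^{-i}\|x\|_p^p .
\]
An interval containing $2^i$ points of $\{|x|>2^l\}$ meets $E_{i,l}$. So the $2^i$-th largest modulus of $x$ on $S$ is at most $\max_Sx^{(i)}$. Grouping the entries by rank gives $T_ux\le\sum_i2^{i/u}T_\infty x^{(i)}$. As $\sum_i2^{i/u-i/p}<\infty$, it remains to prove
\begin{equation}\label{eq:Tinf}
\|T_\infty x\|_p\lesssim\|a\|_p\|x\|_p .
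\end{equation}

\emph{Step 3: proof of \eqref{eq:Tinf}.} Say that $y$ \emph{owns} $S$ if $y$ is the leftmost maximizer of $|x|$ on $S$. Then $y$ also owns every dyadic subinterval of $S$ containing $y$. The intervals owned by $y$ therefore form a chain
\[
\{y\}=S_0(y)\subset\dots\subset S_{J(y)}(y)=:P_y,
\]
where $S_j(y)$ has length $2^j$. We have
\[
F:=T_\infty x=\sum_yf_y,\qquad f_y=|x_y|\sum_{j\le J(y)}d_j\one_{S_j(y)} .
\]
By Young's inequality,
\begin{equation}\label{eq:fy}
\|f_y\|_p^p\le|x_y|^p\sum_i\Big(\sum_{j\ge i}2^{-(j-i)/p}a_j\Big)^p\lesssim|x_y|^p\|a\|_p^p .
\end{equation}

Let $\bar f_y$ be $\one_{P_y}$ times the mean of $f_y$ on $P_y$, and let $\bar F=\sum_y\bar f_y$. If $J(y)=J$, this mean is $|x_y|2^{-J/p}\bar a_J$, where $\bar a_J=\sum_{j\le J}2^{-(J-j)/p'}a_j$. The intervals $P_y$ of a given length are disjoint, and $p\le p'$. Hence
\begin{equation}\label{eq:Fbar}
\|\bar F\|_p\le\sum_J\bar a_J\Big(\sum_{J(y)=J}|x_y|^p\Big)^{1/p}
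\le\|\bar a\|_{p'}\|x\|_p\lesssim\|a\|_p\|x\|_p .
\end{equation}

We conclude by an argument familiar from Rosenthal-type inequalities and dyadic potential theory \cite{COV}. Let $F_y=\sum_{P_z\subsetneq P_y}f_z$. The intervals $P_y$ containing a given point are distinct and nested. Telescoping along them, and using $p-1\le1$, gives
\[
F^p\le p\sum_yf_y(f_y+F_y)^{p-1}\le p\sum_y\big(f_y^p+f_yF_y^{p-1}\big).
\]
The set $P_y\setminus\{y\}$ is the disjoint union of the dyadic intervals $R=S_j(y)\setminus S_{j-1}(y)$, and $f_y$ is constant on each of them. An interval $P_z\subsetneq P_y$ cannot contain $y$, so it lies in one such $R$. Thus $F_y$ vanishes at $y$, and its mean on $R$ is at most the mean of $\bar F$ on $R$. Jensen's inequality yields
\[
\sum_{t\in R}f_yF_y^{p-1}\le\sum_{t\in R}f_y(\mathsf M\bar F)^{p-1}.
\]
Summing over $R$ and $y$, we obtain
\[
\|F\|_p^p\le p\sum_y\|f_y\|_p^p+p\|F\|_p\|\mathsf M\bar F\|_p^{p-1}.
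\]
Since $\|F\|_p<\infty$, the maximal inequality, \eqref{eq:fy} and \eqref{eq:Fbar} give \eqref{eq:Tinf}. \qed

\subsection{Proof of Lemma~\ref{lem:suff}}
For the triple $(1,1,1)$, Tonelli's theorem gives $\E\|g\|_1=c_0\M_1(k)$, which is the claim. Otherwise, admissibility lets us choose $\lambda\in(0,2/r')$ and $u_1\in(1,q)$ with $\lambda/u_1'>1/p'$. Define $u$ by $1/u=1-\lambda+\lambda/u_1$. Then $p<u<u_1$. Choose $\eta\in(0,1/q']$ so small that
\[
\theta:=1-\lambda(1+\eta)/2>1/r .
\]
A sequence $G$ as in Lemma~\ref{lem:block} satisfies $\E\|G\|_{(1)}^2\le b^2n^2$. The Riesz--Thorin theorem gives $\|G\|_{(u)}\le\|G\|_{(1)}^{1-\lambda}\|G\|_{(u_1)}^\lambda$. By H\"older's inequality and part ii) of that lemma,
\begin{equation}\label{eq:interp}
\big(\E\|G\|_{(u)}^2\big)^{1/2}\lesssim bN^{1/u}(n/N)^\theta .
\end{equation}

Let $\T=\Z_+$, and fix $j$ with $v_j>0$. Split $I_j$ into $\Lambda_0=\{\sigma\le v_j\}$ and $\Lambda_i=\{2^{i-1}v_j<\sigma\le2^iv_j\}$, $i\ge1$. By Markov's inequality, $\#\Lambda_i\le2^j2^{-(i-1)r}$. Apply \eqref{eq:interp} to each non-zero $g\one_{\Lambda_i}$, with $N=2^j$ and $b=2^iv_jb_j$. Since $r\theta>1$,
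\[
\big(\E\|g\one_{I_j}\|_{(u)}^2\big)^{1/2}\lesssim2^{j/u}b_jv_j\sum_{i\ge0}2^{i(1-r\theta)}\lesssim2^{j/u}b_jv_j .
\]
Taking expectations in Lemma~\ref{lem:sum} proves the claim.

Let $\T=\R_+$, and put $g^{[\tau]}=(g_{n+\tau})_{n\in\Z_+}$ for $\tau\in[0,1)$. We may assume that the right-hand side of the claim is finite. Then $g$ is almost surely locally integrable, and
\[
(g*x)_t=\int_0^1\sum_ng_{n+\tau}x_{t-\tau-n}\,d\tau .
\]
Apply the discrete gain on each coset of $\Z$, and then Minkowski's inequality. This gives $\|g\|_{(p)}\le\int_0^1\|g^{[\tau]}\|_{(p)}\,d\tau$. The block averages $v_j(\tau)$ of the sampled process satisfy $\int_0^1v_j(\tau)^rd\tau=v_j^r$, and its correlation constants are at most $b_j$. The discrete case and Jensen's inequality, with $1\le p\le r$, finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Since $m$ is $L^p$-stable, we may take $m=0$. Suppose first that $\sigma$ is not integrable on some bounded interval. Then $\M_p(k)=\infty$. By the theorem of \cite{KS}, applied to the restriction of $g$ to that interval, $g$ is almost surely not locally integrable. All the claims then hold, so assume that $\sigma$ is locally integrable.

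Put $w_j=2^{-j}\int_{I_j}\sigma$. Jensen's inequality, $1\le p\le r$, and regularity give
\begin{equation}\label{eq:equiv}
\sum_j2^jw_j^p\le\M_p(k)^p\le\sum_j2^j(b_jv_j)^p\lesssim\sum_j2^jw_j^p .
\end{equation}
By Lemma~\ref{lem:suff}, $\E\|g\|_{(p)}\lesssim\M_p(k)$.

The reverse bound follows from Tonelli's theorem if $p=1$, and from \eqref{eq:lower} with the unit pulse if $\T=\Z_+$. In the remaining case, put $y_t=\int_{t-h}^t\sigma$. By \eqref{eq:local}, $\Var(g*\one_{[0,h]})_t\ge y_t^2/2$. Moreover, $\int_{I_j\cup I_{j+1}}y\ge h2^jw_j$, so H\"older's inequality gives $\int_{I_j\cup I_{j+1}}y^p\gtrsim2^jw_j^p$. Sum over $j$, and use \eqref{eq:lower} and \eqref{eq:equiv}, to obtain $\E\|g\|_{(p)}\gtrsim\M_p(k)$.

The dichotomy follows from (G1), and the last statement from $\|\cdot\|_{(p)}=\|\cdot\|_{(p')}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Let $Z,Z_0,Z_1,\dots$ be independent standard normal variables.

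\emph{Part i).} Put $\sigma_t=(1+t)^{-1/p}/\log(e+t)$, $\alpha_t=(1+t)^{-1/p'}$, and
\[
g_t=\sigma_t\big(\alpha_tZ+(1-\alpha_t^2)^{1/2}Z_t\big).
\]
The sequence $\sigma$ is decreasing and lies in $\ell^p$. Since $\sum_{I_j}\alpha_t^{p'}\le1$, the correlation form on $I_j$ is at most $\|x\|_p^2+\|x\|_2^2\le2\|x\|_p^2$. The kernel is therefore $(p,2)$-regular. The gain of a non-negative sequence equals its sum, so conditioning on $Z$ gives
\[
\E\|g\|_{(p)}\ge c_0\sum_t\sigma_t\alpha_t=\infty .
\]

\emph{Part ii).} Let $g_t=\sigma_tZ_t$. Put $\sigma_t=1/(j+1)$ at $t=2^j-1$, and $\sigma_t=2^{-j/p}/(j+1)$ on the rest of $I_j$. Then $\sum_{I_j}\sigma_t^p\le2(j+1)^{-p}$. So $\sigma\in\ell^p$ and the kernel is $(2,p)$-regular. Sidon's inequality \cite{Ka} states that $\sup_\omega|\sum_jz_je^{\mathrm i2^j\omega}|\gtrsim\sum_j|z_j|$. Conditioning on the variables $Z_{2^j-1}$, $j\le J$, gives
\[
\E\|g\|_{(p)}\ge\E\|g\|_{(2)}\gtrsim\sum_{j\le J}(j+1)^{-1},
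\]
which is unbounded in $J$. \qed

\subsection{Proof of Theorem~\ref{thm:amls}}
Part i) follows from Theorem~\ref{thm:main}, with $r=2$ if $p>1$. Below, $x^N$ is a vector supported in $[0,N)$, with $\|x^N\|_p=1$, that attains $B_p(N)$.

\emph{Part ii).} Choose $N_i$ with $N_{i+1}\ge3N_i$ and $B_p(N_i)\ge4^i$. Put $\sigma=\sum_i2^{-i}N_i^{-1/p}\one_{[0,3N_i)}$. This sequence is non-increasing and lies in $\ell^p$. On $[N_i,3N_i)$ it is constant and at least $2^{-i}N_i^{-1/p}$. Apply \eqref{eq:lower} to $x^{N_i}$, keeping the times in $[2N_i,3N_i)$. We obtain $\E\|g\|_{(p)}\ge c_02^i$ for every $i$.

\emph{Part iii).} Let $\kappa>1/p+\beta_p$. Part i) of Lemma~\ref{lem:block}, with $q=p$, gives
\[
\E\|g\one_{I_j}\|_{(p)}\lesssim2^{j(1/p-\kappa)}B_p(2^j)(j+1)^{1/2},
\]
and these bounds are summable.

Conversely, there is a constant $C$ such that $|\sigma_{t-s}/\sigma_t-1|\le1/2$ for $t\ge CN$ and $0\le s<N$. The triangle inequality for the seminorm defining $B_p(N)$ then gives $(\Var(g*x^N)_t)^{1/2}\ge\sigma_tB_p(N)/2$. By \eqref{eq:lower}, $\E\|g\|_{(p)}\gtrsim N^{1/p-\kappa}B_p(N)$. This is unbounded in $N$ if $\kappa<1/p+\beta_p$. \qed

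\subsection{A Third Moment Inequality}
Put $\psi(x)=|x|-c_0$. We use Price's formula \cite{Pr}: the derivative of a non-degenerate Gaussian density with respect to the covariance of coordinates $i\ne j$ equals $\partial_i\partial_j$ of the density.
\begin{lemma}\label{lem:triple}
Jointly Gaussian standard normal variables $\xi_1,\xi_2,\xi_3$ with correlations $\rho_{ij}$ satisfy
\[
\E[\psi(\xi_1)\psi(\xi_2)\psi(\xi_3)]\le c_0^3\rho_{12}\rho_{13}\rho_{23}.
\]
\end{lemma}
\begin{proof}
By continuity and changes of sign, assume that the law is non-degenerate and that $x=\rho_{13}$ and $y=\rho_{23}$ are non-negative. For $\tau\in[0,1]$, let $C(\tau)$ be the expectation with $x,y$ replaced by $\tau x,\tau y$. Then $C(0)=C'(0)=0$. It suffices to show that $C''\le2c_0^3xy\rho_{12}$.

Given $\xi_3=0$, let $\xi_1,\xi_2$ have standard deviations $s_1,s_2\le1$ and correlation $\sin\beta$, where $|\beta|<\pi/2$. With $P=s_1s_2$, we have $\rho_{12}=\tau^2xy+P\sin\beta\ge P\sin\beta$. Now $\psi''$ is twice the Dirac mass at $0$, and the conditional mean of $\operatorname{sgn}(\xi_1\xi_2)$ is $c_0^2\beta$. Price's formula gives
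\[
c_0^{-3}C''=2xy\beta-x^2\frac{1-s_2\cos\beta}{s_1}-y^2\frac{1-s_1\cos\beta}{s_2}.
\]
If $\beta\le0$, then $\beta\le P\sin\beta$ and we are done.

Let $\beta>0$, $w=1-\cos\beta$ and $z=1-P$. By the arithmetic-geometric mean inequality, the two subtracted terms add up to at least $2xy\sqrt D$, where
\[
D=(s_1^{-1}-\cos\beta)(s_2^{-1}-\cos\beta)\ge w(P^{-1}-\cos\beta)\ge w^2+4z^2w .
\]
The first inequality uses $(s_1^{-1}-1)(s_2^{-1}-1)\ge0$, and the second uses $zP\le1/4$.

The function $w/\sqrt2-(\beta-\sin\beta)$ first increases and then decreases on $[0,\pi/2]$. It is non-negative at both ends, and hence throughout. Also $\sin\beta\le\sqrt{2w}$. Therefore
\[
\beta-P\sin\beta\le(w+2z\sqrt w)/\sqrt2\le\sqrt D,
\]
which gives the required bound on $C''$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quantile}}
Let $\nu(dt)=\sigma_t\,dt/\M_1(k)$ and $\xi_t=(g_t-m_t)/\sigma_t$. Put
\[
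X=\frac{\|g-m\|_1}{\M_1(k)}=\int|\xi_t|\,d\nu,\qquad W=X-c_0=\int\psi(\xi_t)\,d\nu .
\]
The process $\xi$ is a Gaussian vector in $L^2(\nu)$. Its covariance operator has kernel $\rho$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $1$.

\emph{Upper bound.} We have $X^2\le\int\xi_t^2d\nu=\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$. Since $\delta_\epsilon^2\ge\delta_{4/5}^2>1.64$, fact (G4), extended to infinite sums by a limit, gives $\Pb[X\le\delta_\epsilon]\ge\epsilon$.

\emph{A moment inequality.} The function $\psi$ is even and centered, and $\E[\psi(Z)(Z^2-1)]=c_0$. Its Hermite expansion therefore gives $\E[\psi(\xi_s)\psi(\xi_t)]\ge c_0^2\rho(s,t)^2/2$. Integrating this bound and Lemma~\ref{lem:triple}, we obtain
\begin{equation}\label{eq:moments}
\E W^2\ge\tfrac12c_0^2\sum_i\lambda_i^2,\qquad
\E W^3\le c_0^3\sum_i\lambda_i^3\le2c_0\lambda_1\E W^2 .
\end{equation}

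Next we bound $d=\E W_+=\E W_-$ from below. Let $J(\theta)=\E[\psi(Y)\one_{\{|Z|>1\}}]$, where $Y,Z$ are jointly Gaussian with correlation $\theta$. The function $J$ is even, and $J(0)=J'(0)=0$. Price's formula gives
\[
J''(\theta)=2c_0y^3\varphi(y),\qquad y=(1-\theta^2)^{-1/2}.
\]
As $y^3\varphi(y)$ increases up to $y=\sqrt3$ and then decreases to $0$, the function $J(\theta)-c_0\varphi(1)\theta^2$ is first convex and then concave on $[0,1]$. Its value at $1$ is
\[
(2-c_0)\varphi(1)-c_0\Pb[|Z|>1]>0.03,
\]
so it is non-negative. The correlations $\theta_t=\E[\xi_tZ_1]$ satisfy $\int\theta_t^2d\nu=\lambda_1$. Hence
\[
d\ge\E[W\one_{\{|Z_1|>1\}}]\ge c_0\varphi(1)\lambda_1>0 .
\]
With \eqref{eq:moments} and $2/\varphi(1)<8.27$, this yields
\begin{equation}\label{eq:skew}
\E W^3\le8.27\,d\,\E W^2 .
\end{equation}

\emph{Lower bound.} Suppose that $\Pb[W\le0]\ge4/5$. Let $y_0\approx0.84162$ satisfy $\Pb[Y\le y_0]=4/5$. By (G2), $W$ has the law of $Q(Y)$, where $Q$ is convex and non-decreasing and $Q(y_0)\le0$. We compare both sides of $Q$ with linear functions, following van Zwet \cite{vZ}.

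The ratio $Q_+(y)/(y-y_0)$ is non-decreasing for $y>y_0$. Fix $i\in\{1,2\}$, and let $l$ be the multiple of $(y-y_0)_+$ with $\E l(Y)^i=\E W_+^i$. Then $Q_+-l$ is first non-positive and then non-negative. Since $l$ is non-decreasing,
\[
\E[Q_+^{i+1}-l^{i+1}]\ge\tfrac{i+1}{i}\,\E[l\,(Q_+^i-l^i)]\ge0,
\]
where all functions are evaluated at $Y$.

Likewise, $Q_-(y)/(y_0-y)$ is non-decreasing for $y<y_0$. Let $l$ now be the multiple of $(y_0-y)_+$ with $\E l(Y)=d$. Then $Q_--l$ is first non-positive and then non-negative. Since $Q_-$ is non-increasing,
\[
\E[Q_-^i-l^i]\le i\,\E[Q_-^{i-1}(Q_--l)]\le0,\qquad i=2,3 .
\]

To five decimals, the first three moments of $(Y-y_0)_+$ are $0.11164$, $0.10604$ and $0.13403$. Those of $(y_0-Y)_+$ are $0.95326$, $1.60228$ and $3.25503$. With $a=\E W_+^2/d^2$, the comparisons give
\[
a\ge8.5,\quad \E W_+^3\ge3.8\,a^{3/2}d^3,\quad \E W_-^2\le1.8\,d^2,\quad \E W_-^3\le3.8\,d^3 .
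\]
Consequently,
\[
\frac{\E W^3}{d\,\E W^2}\ge\frac{3.8\,(a^{3/2}-1)}{a+1.8}\ge8.7,
\]
because the middle expression increases with $a$. This contradicts \eqref{eq:skew}. So $\Pb[X\le c_0]<4/5$, which is the lower bound.

\emph{Attainment.} Let $k(s,t)=\tau+(1-\tau)\one_{\{\lfloor s\rfloor=\lfloor t\rfloor\}}$ for $s,t<n$, and let $k=0$ elsewhere. The $\epsilon$-quantile of $X$ is continuous in $\tau\in[0,1]$, since the laws vary weakly continuously and have continuous quantile functions by (G2). At $\tau=1$ it equals $\delta_\epsilon$. At $\tau=0$ it tends to $c_0$ as $n\to\infty$, by the law of large numbers. The intermediate value theorem completes the proof. \qed

\end{document}
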